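\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lres}{L_{\rm res}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\title{Shuffled Memory Access Makes Inconsistent Reads Nearly Harmless:
Asynchronous Coordinate Descent for Quadratics and Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lock-free asynchronous stochastic proximal coordinate descent
in $n$ variables. An adaptive adversary, which sees the sampled
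coordinates, orders all single-word reads and writes, subject only to a
delay bound $\tau\le n$. The objective is a separable convex function
plus either a convex quadratic with Hessian $Q$ or a sum of smooth convex
losses of a linear model $Ax$, in which case $Q=A^\top A$. We show that
the tolerable delay is decided by the order in which a core traverses a
column of the data. Suppose that every column is shuffled once, before the
run. Then, with high probability over any prescribed horizon, the serial
convergence bounds hold up to a polylogarithmic factor for
$\tau\le n\max_iQ_{ii}/\|Q\|$, which is the limit of the synchronous
method. For quadratics and polynomial horizons, the loss is only a
constant if $\tau$ is smaller by a factor $n^\epsilon$. If instead columns
are traversed in index order, then for every data matrix the safe
steplength for quadratic losses is governed, up to logarithms, by the
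entrywise absolute value of that matrix. On well-conditioned examples,
shuffling raises the tolerable delay from $O(\sqrt n)$, or even from
$O(1)$, to nearly $n$. Earlier speedup guarantees against such an
adversary end at $\tau=O(\sqrt n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\;F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i((x)_i),
\end{equation}
where each $g_i:\R\to\R\cup\{\infty\}$ is closed, proper, and convex.
The smooth part has one of two forms.
\begin{itemize}
\item \emph{Direct form:} $f(x)=\frac12x^\top Qx$ with $Q$ positive
semidefinite. Partial derivatives are computed from a shared copy of $x$.
\item \emph{Residual form:} $f(x)=\sum_{r=1}^m\phi_r((Ax)_r)$, where
$A\in\R^{m\times n}$ and each $\phi_r$ is convex with a $1$-Lipschitz
derivative. Partial derivatives are computed from a shared copy of $Ax$,
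which all cores update. Here we put $Q:=A^\top A$.
\end{itemize}
Linear terms can be placed in $g$. These forms cover the LASSO,
bound-constrained quadratic programs, dual support vector machines
without a bias term, and regularized logistic regression.

Liu and Wright \cite{LW} analyzed stochastic proximal coordinate descent
on a multicore machine without locks. Their model allows
\emph{inconsistent reads}: memory changes while a core reads it, so the
core may assemble a vector that was never stored. They proved linear
speedup for delays $\tau$ of order at most $n^{1/4}$, as had been proved
for constrained problems with consistent reads \cite{LWRBS}. Their
analysis treats the vector that is read as independent of the sampled
coordinate. Cheung, Cole, and Tao \cite{CCT} removed this assumption and
reached delays of order at most $\sqrt n$. On a well-conditioned problem,
however, the \emph{synchronous} method can update order $n$ coordinates at
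once \cite{Shotgun}. Do inconsistent reads really cost parallelism? If so,
must one pay for locks, barriers, or snapshots to recover it?

For both forms of $f$, and against a worst-case scheduler, we show that
the cost is real and that no synchronization is needed to remove it. The
deciding factor is the order in which a core visits memory \emph{within
one update}.
\begin{enumerate}
\item Suppose that every core traverses its column of the data in index
order. The scheduler can then destroy all cancellation between signs. For
every data matrix, and quadratic losses, the safe steplength is determined
up to logarithms by $\|\,|Q|\,\|$ in the direct form and by
$\|\,|A|\,\|^2$ in the residual form (Theorems~\ref{thm:main}(c) and
\ref{thm:sorted}). These can exceed $\|Q\|$ by factors of order $\sqrt n$
and $n$.
\item Suppose that each column is stored in its own random order. The same
algorithm then obeys the serial bounds, with high probability and up to
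polylogarithmic factors, for all delays up to the synchronous limit
$n\max_iQ_{ii}/\|Q\|$ (Theorem~\ref{thm:main}(a)). The scheduler may know
the stored orders and every coordinate drawn so far.
\item In the direct form, consistent reads give the same guarantee as
shuffling (Corollary~\ref{cor:main}). Together with the first result, this
separates consistent from inconsistent reads by a polynomial factor.
\end{enumerate}

The main tool is a random matrix inequality, Lemma~\ref{lem:slice}.
Shuffle each row of a matrix. Let an adversary cut each shuffled row into
consecutive pieces and assign the pieces, in order, to time slots. The
resulting time-expanded matrix has the norm of the original, up to
logarithms, simultaneously for all ways of cutting. This inequality
controls overlapping reads, and its adjoint controls overlapping writes.

Section~\ref{sec:related} discusses earlier work, and
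Section~\ref{sec:alg} gives the algorithm and the model. The results are
stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}.
Proofs are in the appendix.

\subsection*{Notation and Assumption}
\begin{itemize}
\item $S$ is the solution set of \eqref{eq:prob}, $F^*$ is the optimal
value, and $\Delta_0:=F(x_0)-F^*$.
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is
the Frobenius norm.
\item $M_{\cdot i}$ is column $i$ of $M$, and $|M|$ is the matrix of
absolute values of its entries.
\item $R_0:=\sup\{\dist(x,S):F(x)\le F(x_0)\}$.
\item In the direct form we put $m:=n$.
\item $C$ denotes absolute constants, which may differ between occurrences.
\end{itemize}
Following \cite{LW}, $F$ is \emph{optimally strongly convex} with
parameter $l>0$ if
\begin{equation}\label{eq:osc}
F(x)-F^*\ge\frac l2\dist(x,S)^2\qquad\text{for all }x.
\end{equation}

\begin{assumption}\label{as:1}
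$S$ is nonempty, $F(x_0)<\infty$, $n\ge3$, and $Q_{ii}>0$ for every $i$.
\end{assumption}

\subsection*{Lipschitz Constants}
Let $\bar Q:=|Q|$ in the direct form and $\bar Q:=|A|^\top|A|$ in the
residual form. Define
\[
\Lmax:=\max_iQ_{ii},\qquad L:=\|Q\|,\qquad\bar L:=\|\bar Q\|.
\]
Then $\Lmax\le L\le\bar L\le n\Lmax$. In the direct form, the restricted
Lipschitz constant of \cite{LW} is $\Lres=\max_i\|Q_{\cdot i}\|$. Since
$\bar L\le\|Q\|_F\le\sqrt n\Lres$ in that form, we have
\begin{equation}\label{eq:chain}
\frac{\sqrt n\,\Lmax}{\Lres}\le\frac{n\Lmax}{\bar L}\le\frac{n\Lmax}{L}.
\end{equation}
The left-hand quantity is the delay bound of \cite{CCT}. We measure the
delay against the other two through
\[
\rho:=\frac{\tau L}{n\Lmax},\qquad\bar\rho:=\frac{\tau\bar L}{n\Lmax}.
\]

\section{Related Work}\label{sec:related}

\emph{Synchronous methods.} The threshold $n\Lmax/L$ for simultaneous
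coordinate updates is due to Bradley et al.\ \cite{Shotgun}. Richt\'arik
and Tak\'a\v c \cite{RT} developed the theory for partially separable
composite problems.

\emph{Asynchronous methods with independent delays.} The analyses in
\cite{ADG,LW,LWRBS} use independence between the delays and the sampled
coordinates. Carson and Ma \cite{CM} recently obtained rates for linear
systems conditional on a fixed communication schedule. Hsieh, Yu, and
Dhillon \cite{HYD} adapted the approach of \cite{LW} to the residual form
with atomic additions. Mania et al.\ \cite{Mania} drew attention to the
independence assumption, and Sun, Hannah, and Yin \cite{SHY} observed
that it fails in experiments. Leblond et al.\ \cite{LPL} enforce part of
it by reading memory before sampling. Done literally, this requires
reading the entire vector, even for sparse data.

\emph{Asynchronous methods with dependent delays.} The closest work is
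that of Cheung, Cole, and Tao \cite{CCT}, whose model we adopt. They treat
all smooth convex $f$, a larger class than ours. For quadratics they prove
linear speedup in expectation when $\tau=O(\sqrt n\Lmax/\Lres)$. Their
companion paper \cite{CCT2} shows that this is tight in terms of $\Lres$.
There is no conflict with our results, because that lower bound uses a
quadratic for which the three quantities in \eqref{eq:chain} have the same
order. Dependent delays are also allowed in \cite{CC,SHY}, with
steplengths based on global Lipschitz constants. Absolute values of
matrices have governed worst-case asynchrony since Chazan and Miranker
\cite{ChM}; see also \cite{BT}. Theorem~\ref{thm:sorted} is a version of
their divergence result for random coordinates and bounded delays.

\emph{Techniques.} Oswald and Zhou \cite{OZ} studied shuffling the order
of the \emph{updates}. We know of no earlier analysis of shuffling the
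memory accesses inside an update. Lemma~\ref{lem:one} is related to
classical bounds on increasing subsequences \cite{Ham} and planar
matchings \cite{LS}. We also use the Rademacher--Menshov dyadic
decomposition, a reduction to sign vectors in the spirit of \cite{BL},
and decoupling for random submatrices as in \cite{Tr08}. The progress
function in Lemma~\ref{lem:conv}, and the idea of charging errors against
it, follow \cite{CCT}.

\section{Algorithm}\label{sec:alg}

Shared memory holds $x$ and a vector $w\in\R^m$, whose entries we call
\emph{cells}. In the direct form, $w$ is $x$ itself and the data matrix is
$Q$. In the residual form, $w$ is initialized to $Ax_0$ and the data
matrix is $A$. The nonzeros of each column of the data matrix are kept in
a list. The lists are \emph{sorted} if each is in increasing order of row
index. They are \emph{shuffled} if their orders are independent and
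uniformly random. Shuffling is done once, before the run.

Given a steplength parameter $\gamma>0$, each core repeats the following
update.
\begin{itemize}
\item[S:] Draw $i$ uniformly from $\{1,\dots,n\}$, independently of
everything so far.
\item[R:] Go through list $i$, reading one cell at a time. If $\hat w_r$
is the value read from cell $r$, set
\[
v=\sum_rQ_{ri}\hat w_r\quad\text{(direct)},\qquad
v=\sum_rA_{ri}\phi_r'(\hat w_r)\quad\text{(residual)}.
\]
\item[U:] Atomically replace the current $(x)_i$ by $(x)_i+\delta$, where
\[
\delta=\arg\min_s\Big\{vs+\frac{\Lmax}{2\gamma}s^2+g_i((x)_i+s)\Big\}.
\]
\item[W:] (Residual form only.) Go through list $i$ again, atomically
adding $A_{ri}\delta$ to one cell $w_r$ at a time.
\end{itemize}
In the direct form this is the algorithm \textsc{AsySPCD} of \cite{LW}.
Every atomic operation involves a single word, so compare-and-swap
suffices. In the residual form a core can see many half-completed writes,
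and $w$ need not equal $Ax$.

An execution is an interleaving of the elementary operations above. We
number the updates $j=0,1,\dots$ in the order of their S steps and write
$i(j)$, $v_j$, $\delta_j$ for their values. We let $x_j$ be the content of
$x$ just before update $j$ starts.

\begin{assumption}\label{as:2}
A scheduler chooses each next operation. It knows the problem, the orders
of all lists, and the entire past, including the coordinates already
drawn. Its only constraint is that update $j$ finishes before update
$j+\tau$ starts, where $1\le\tau\le n$.
\end{assumption}

Thus $\tau=1$ is the serial method, and up to $\tau$ updates can be in
progress together. The condition of \cite{CCT}, that an update overlaps at
most $q$ others, implies our delay constraint with $\tau=q+1$. As usual,
$\tau$ stands for the number of cores, and linear speedup means that the
bound on the number of updates is within a constant of the serial bound.
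Assumptions~\ref{as:1} and \ref{as:2} are in force from now on.

\section{Main Results}\label{sec:main}

The role of the traversal order is easy to describe. With sorted lists,
the scheduler can advance all cores through memory side by side. At each
cell it decides, separately for every reader, whether a pending write is
seen. With shuffled lists, two cores share only short subsequences of
their orders. A sequence of writes that is tailored to one reader is then
of little use against the others.

Fix a horizon $J\ge1$ and a failure probability $\eta\in(0,1)$, and put
\[
\ell:=\ln(mnJ/\eta).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Suppose
that one of these conditions holds:
\begin{itemize}
\item[\rm(a)] the lists are shuffled and
$\gamma\le c/\big(\ell^6(\ell+\rho)\big)$;
\item[\rm(b)] the lists are shuffled, $f$ is in direct form,
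$\rho\le(2\ell)^{-18}$, and $\gamma\le c\ln(1/\rho)/\ell$;
\item[\rm(c)] the lists are in any order and
$\gamma\le c/\big(\ell(1+\bar\rho)\big)$.
\end{itemize}
Then there is an event $\cG$ of probability at least $1-\eta$, depending
only on the shuffling and on $i(0),\dots,i(J-1)$, such that the following
holds for every scheduler and every positive multiple $j\le J$ of $2\tau$.
If \eqref{eq:osc} holds, then
\begin{equation}\label{eq:lin}
\E\big[\one_\cG(F(x_j)-F^*)\big]\le
\exp\Big(-\frac{j\,l}{64\,n(l+\gamma^{-1}\Lmax)}\Big)\Delta_0 .
\end{equation}
If $R_0<\infty$, then, with or without \eqref{eq:osc},
\begin{equation}\label{eq:sub}
\E\big[\one_\cG(F(x_j)-F^*)\big]\le
\frac{64\,n(\Lmax R_0^2+\gamma\Delta_0)}{\gamma j}.
\end{equation}
\end{theorem}

Up to constants, \eqref{eq:lin} and \eqref{eq:sub} are the standard bounds
for the serial method with the same $\gamma$. By Markov's inequality, the
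probability that $F(x_j)-F^*$ exceeds $1/\eta$ times the relevant
right-hand side is at most $2\eta$.

\begin{corollary}\label{cor:main}
The conclusions of Theorem~\ref{thm:main} hold in the following cases.
\begin{itemize}
\item[\rm(i)] The lists are shuffled, $\tau\le n\Lmax/L$, and
$\gamma=c/(2\ell^7)$.
\item[\rm(ii)] The lists are shuffled, $f$ is in direct form,
$\tau\le n^{1-\epsilon}\Lmax/L$, $J/\eta\le n^a$, and
$\gamma=c\epsilon/(a+2)$. Here $\epsilon,a>0$ are fixed and
$n\ge n_0(\epsilon,a)$.
\end{itemize}
In the direct form, shuffling may be replaced in both cases by the
requirement that reads are consistent, meaning that no U step occurs
during an R step.
\end{corollary}

The scale $n\Lmax/L$ cannot be improved for this algorithm, whatever the
order of the lists. To recall the reason, take $g=0$ and
$f(x)=\frac12x^\top Qx$. Let each group of $\tau$ updates read together
and then write together. Then
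\[
\E x_{(b+1)\tau}=\Big(I-\frac{\gamma\tau}{n\Lmax}Q\Big)\E x_{b\tau},
\]
and the mean diverges along the top eigenvector when $\gamma\rho>2$.

Our second theorem shows that, for sorted lists, $\bar\rho$ cannot be
removed from condition (c) for any data matrix.

\begin{theorem}\label{thm:sorted}
Let $g=0$ and $f(x)=\frac12x^\top Qx$, either in direct form or in
residual form with $\phi_r(t)=t^2/2$. Suppose that the lists are sorted,
$\tau$ is even, and no entry of $Qx_0$ is zero. There is a scheduler with
the following properties.
\begin{itemize}
\item[\rm(a)] If all entries of $\bar Q$ are at least $\sigma\Lmax$ and
$\gamma\tau\sigma>8$, then the objective values are unbounded in every
run.
\item[\rm(b)] If $\bar\rho\ge512\,\ell$ and $\gamma\ge256/\bar\rho$, then
with probability at least $1-\eta$ the following holds for all $b<J$. The
objective is at least $c_04^b$ just before or just after the U step of one
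of the first $(b+1)\tau/2$ updates. Here $c_0>0$ depends only on the
problem, $x_0$, $\gamma$, and $\tau$.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

Let $n\ge4$ be a power of two, let $H$ be a symmetric $n\times n$ Hadamard
matrix, and let $g=0$. Both examples below have condition number at most
$3$. The serial schedule is always allowed, and it gives
$\E x_j=(I-\gamma Q/(n\Lmax))^jx_0$. So for $\gamma\le1$, order $n/\gamma$
updates are needed to halve the expected error, and the speedup that can
be guaranteed is $O(\gamma\tau)$.

\emph{Direct form.} Take $Q=I+H/(2\sqrt n)$. Its eigenvalues are $1/2$ and
$3/2$, and all entries of $|Q|$ are at least $\Lmax/(3\sqrt n)$. With
sorted lists, Theorem~\ref{thm:sorted}(a) forces
$\gamma\tau\le24\sqrt n$. Hence no constant steplength guarantees a
speedup beyond $O(\sqrt n)$. With shuffled lists or consistent reads,
Corollary~\ref{cor:main}(ii) gives linear speedup for $\tau$ of order
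$n^{1-\epsilon}$.

\emph{Residual form.} Take $A=H/\sqrt n$ and $\phi_r(t)=t^2/2$. Then
$Q=I$, so the objective is separable, but every entry of $\bar Q$ equals
$1$. With sorted lists we need $\gamma\tau\le8$, and the guaranteed
speedup is bounded by a constant. With shuffled lists,
Corollary~\ref{cor:main}(i) allows $\tau=n$ and gives a speedup of order
$n/\ell^7$.

These gaps are typical of dense data with mixed signs. For a Gaussian
matrix $A$ with $m$ proportional to $n$, as in the experiments of
\cite{LW}, the ratio $L/\Lmax$ is of order $1$. The ratio $\bar L/\Lmax$
is of order $\sqrt n$ in the direct form and of order $n$ in the residual
form.

\section{Conclusions}

For quadratics and linear models, the worst-case cost of inconsistent
reads with sorted data is the replacement of $L$ by $\bar L$, up to
logarithms. One random permutation of each column removes this cost, again
up to logarithms. No independence between delays and coordinates is
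needed.

The results have three limitations. They do not cover arbitrary smooth
convex $f$. The convergence bounds hold on an event of high probability
over a finite horizon, with powers of $\ell$ that are large and that we
have not optimized. Finally, the model counts memory operations and
ignores cache locality, which shuffling can harm. We make no claim about
running times on particular hardware.

\appendix
\section{Proofs of Main Results}

\subsection{Preliminaries}

We normalize $\Lmax=1$ by dividing $F$ by $\Lmax$. In the residual form,
this replaces $A$ by $A/\sqrt{\Lmax}$ and $\phi_r(t)$ by
$\phi_r(\sqrt{\Lmax}\,t)/\Lmax$. The iterates do not change. Now all
entries of $Q$ and $\bar Q$ have magnitude at most $1$, and
\begin{equation}\label{eq:col}
\|Q_{\cdot i}\|^2\le L,\qquad\|\bar Q_{\cdot i}\|^2\le\bar L .
\end{equation}
Indeed, $(M^2)_{ii}\le\|M\|M_{ii}$ for positive semidefinite $M$. This
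covers $Q$ and $|A|^\top|A|$, and $|Q|$ has the same column norms as $Q$.

\emph{Batches and periods.} Batch $b$ consists of the updates
$b\tau\le j<(b+1)\tau$, and $\cI_b$ is the set of coordinates that they
draw. Period $b$ runs from the start of update $b\tau$ to the start of
update $(b+1)\tau$. Its initial state is $z_b:=x_{b\tau}$. By
Assumption~\ref{as:2}, batch $b$ is executed within periods $b$ and $b+1$.
Let $\cP_b$ be the set of updates whose U step occurs in period $b$, and
put
\[
D_b:=\sum_{j\in\cP_b}\delta_j^2,\qquad\Sigma_b:=D_{b-2}+D_{b-1}+D_b .
\]
Batches and periods with negative index are empty, and $z_{-1}:=x_0$. The
updates in $\cP_b$ do all their reading in periods $b-1$ and $b$. Every
update that is active in these two periods lies in the \emph{window}
$\cU_b$, the union of batches $b-2$, $b-1$, and $b$.

We call period $b$ \emph{$\beta$-accurate} if
\begin{equation}\label{eq:acc}
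\sum_{j\in\cP_b}\big(v_j-\nabla_{i(j)}f(y_j)\big)^2\le\beta^2\Sigma_b
\end{equation}
for every choice of points $y_j$ among the states of $x$ in periods $b-1$
and $b$.

\emph{Labels.} We generate the shuffling from independent labels $u_{ir}$,
uniform on $[0,1]$, by sorting list $i$ according to $u_{ir}$. Since
updates are numbered by their S steps, the coordinates $i(0),i(1),\dots$
are independent, uniform, and independent of the labels.

\emph{Concentration.} We use three standard inequalities for independent
random variables.
\begin{itemize}
\item Chernoff \cite[Theorem~1.1]{Tr12}: if the $X_k$ are positive
semidefinite $d\times d$ matrices with $\|X_k\|\le a$, then
$\|\sum X_k\|\le e^2\|\sum\E X_k\|+at$ with probability at least
$1-de^{-t}$. For $d=1$, a sum with mean $\mu$ is below $\mu/2$ with
probability at most $e^{-\mu/(8a)}$.
\item Bernstein \cite{BLM}: if the $X_k$ have mean zero, $|X_k|\le1$, and
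total variance at most $s$, then $|\sum X_k|\le\sqrt{2st}+t$ with
probability at least $1-2e^{-t}$.
\item McDiarmid \cite{BLM}: if changing the $k$th variable changes $Y$ by
at most $c_k$, then $Y\le\E Y+(t\sum c_k^2/2)^{1/2}$ with probability at
least $1-e^{-t}$.
\end{itemize}
An event is \emph{likely} if it fails with probability at most
$e^{-4\ell}$. Taking $t=C\ell$, we can make any collection of
$e^{O(\ell)}$ such bounds hold together on a likely event.

\subsection{Accuracy Implies Convergence}

\begin{lemma}\label{lem:conv}
Let $\beta\ge1$ and $\gamma\le1/(13\beta)$. For each $b\ge0$ with
$(b+1)\tau\le J$, let $\mathcal E_b$ be an event on which period $b$ is
$\beta$-accurate. Suppose that $\mathcal E_b$ is determined by the labels
and the coordinates drawn in $\cU_b$. Then \eqref{eq:lin} and
\eqref{eq:sub} hold, under their respective hypotheses, with
$\cG=\bigcap_b\mathcal E_b$.
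\end{lemma}

\begin{proof}
Define the progress function
\[
\omega_i(v,t):=\max_s\Big\{-vs-\frac{s^2}{2\gamma}-g_i(t+s)+g_i(t)\Big\}.
\]
If $\delta$ is the maximizer, strong concavity bounds the expression in
braces by $\omega_i(v,t)-(s-\delta)^2/(2\gamma)$. Taking $s=0$ gives
$\omega_i(v,t)\ge\delta^2/(2\gamma)$. Adding $(v-v')s$ and maximizing over
$s$ gives
\begin{equation}\label{eq:pert}
\omega_i(v',t)\le\omega_i(v,t)+(v-v')\delta+\frac\gamma2(v-v')^2
\le2\omega_i(v,t)+\gamma(v-v')^2 .
\end{equation}

\emph{A decreasing potential.} Let $y_j$ be the state just before the U
step of update $j$, and let $i=i(j)$. Since $\nabla_if$ is $1$-Lipschitz
along coordinate $i$, this step changes $F$ by at most
\[
-\omega_i(v_j,(y_j)_i)-\Big(\frac1{2\gamma}-\frac12\Big)\delta_j^2
-\big(v_j-\nabla_if(y_j)\big)\delta_j .
\]
Let $\Omega_b$ be the sum of $\omega_{i(j)}(v_j,(y_j)_{i(j)})$ over
$j\in\cP_b$. On $\mathcal E_b$, the Cauchy--Schwarz inequality and
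\eqref{eq:acc} give
\[
F(z_{b+1})\le F(z_b)-\Omega_b-\Big(\frac1{2\gamma}-\frac12\Big)D_b
+\beta\Sigma_b .
\]
Put $\Delta_b:=F(z_b)-F^*$ and
$\Phi_b:=\Delta_b+4\beta D_{b-1}+2\beta D_{b-2}$. Since
$\frac1{2\gamma}-\frac12\ge6\beta$, we obtain
\begin{equation}\label{eq:dec}
\Phi_b-\Phi_{b+1}\ge\Omega_b+\beta\Sigma_b\qquad\text{on }\mathcal E_b .
\end{equation}
In particular, $\Delta_b\le\Phi_b\le\Delta_0$ on
$\cG_b:=\bigcap_{b'<b}\mathcal E_{b'}$. We may assume $\Delta_0>0$.

\emph{Comparison with exact steps from $z_b$.} Write
$\omega_i^b:=\omega_i(\nabla_if(z_b),(z_b)_i)$. For $i\in\cI_b$, consider
the first U step on coordinate $i$ after period $b$ begins. It belongs to
$\cP_b\cup\cP_{b+1}$ and starts from the value $(z_b)_i$. Apply
\eqref{eq:pert} to these steps, and use \eqref{eq:acc} in periods $b$ and
$b+1$ with every $y_j=z_b$. On $\cG_{b+2}$ we get
\begin{equation}\label{eq:prog}
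\sum_{i\in\cI_b}\omega_i^b\le2(\Omega_b+\Omega_{b+1})
+\gamma\beta^2(\Sigma_b+\Sigma_{b+1})\le2(\Phi_b-\Phi_{b+2}).
\end{equation}
On the same event, \eqref{eq:dec} also gives
\begin{equation}\label{eq:prog2}
\Phi_b-\Delta_b\le4\beta\Sigma_b\le4(\Phi_b-\Phi_{b+2}).
\end{equation}

Consider the step that moves $z_b$ a fraction $t\in[0,1]$ of the way to
the nearest solution. By convexity,
\[
\sum_{i=1}^n\omega_i^b\ge t\Delta_b-\frac{t^2}{2\gamma}\dist(z_b,S)^2 .
\]
To prove \eqref{eq:lin} or \eqref{eq:sub}, respectively, define
\[
\alpha(s):=\frac{\gamma l}{4(1+\gamma l)}\qquad\text{or}\qquad
\alpha(s):=\frac{\gamma s}{2(R_0^2+\gamma\Delta_0)} .
\]
Both functions are nondecreasing and at most $1/2$ on $[0,\Delta_0]$. On
$\cG_b$, the choice $t=2\alpha(\Delta_b)$ gives
$\sum_i\omega_i^b\ge\alpha(\Delta_b)\Delta_b$.

\emph{Expectations.} On $\cG_b$ define
\[
X_b:=\begin{cases}\Phi_b/8&\text{if }\Delta_b\le\Phi_b/2,\\[2pt]
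\frac12\alpha(\Delta_b)\Delta_b\sum_{i\in\cI_b}\omega_i^b\big/
\sum_{i=1}^n\omega_i^b&\text{otherwise.}\end{cases}
\]
Then $X_b\le\Phi_b$ on $\cG_b$. By \eqref{eq:prog} and \eqref{eq:prog2},
$\Phi_{b+2}\le\Phi_b-X_b$ on $\cG_{b+2}$. Hence
\[
\one_{\cG_{b+2}}\Phi_{b+2}\le\one_{\cG_b}(\Phi_b-X_b).
\]
The history before period $b$ determines $\cG_b$, $z_b$, and $\Phi_b$.
Given this history, each $i$ lies in $\cI_b$ with probability
$1-(1-1/n)^\tau\ge\tau/(2n)$. In both cases of the definition, the
conditional mean of $X_b$ is therefore at least
$\frac{\tau}{8n}\alpha(\Phi_b/2)\Phi_b$. So
$\varphi_b:=\E[\one_{\cG_b}\Phi_b]$ satisfies, respectively,
\[
\varphi_{b+2}\le\Big(1-\frac{\tau\gamma l}{32n(1+\gamma l)}\Big)\varphi_b
\qquad\text{or}\qquad
\varphi_{b+2}\le\varphi_b-\frac{\tau\gamma\,\varphi_b^2}
{32n(R_0^2+\gamma\Delta_0)},
\]
where the second bound uses Jensen's inequality. Iterate $j/(2\tau)$
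times, taking reciprocals in the second case. This gives \eqref{eq:lin}
and \eqref{eq:sub}.
\end{proof}

\subsection{Shuffled Traversals}

Let $P:=3mn+1$. The integers $0,\dots,P$ are called \emph{slots}. We first
consider a single core, which visits cell $r$ in slot $T(u_r)$ for some
nondecreasing map $T$.

\begin{lemma}\label{lem:one}
Let $a=(a_{pr})$ be a fixed array indexed by the slots $p$ and at most $m$
cells $r$. Let the $u_r$ be independent and uniform on $[0,1]$. Define
\[
Y(a):=\sup_T\Big|\sum_r\Big(a_{T(u_r),r}
-\int_0^1a_{T(u),r}\,du\Big)\Big|,
\]
where $T$ ranges over nondecreasing maps from $[0,1]$ to the slots. Then
$\E Y(a)\le C\ell^{3/2}\|a\|_F$.
\end{lemma}

\begin{proof}
The function $Y$ is a seminorm, and $Y(a)\le2\sum|a_{pr}|$. Suppose first
that $a$ has $q\ge1$ nonzero entries, all of magnitude at most $1$. We
claim that
\begin{equation}\label{eq:flat}
\E Y(a)\le C\ell\sqrt q .
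\end{equation}
Since $Y(a)\le2q$, it is enough to prove $Y(a)\le C\ell\sqrt q$ with
probability at least $1-1/q$. We have $q\le e^{C\ell}$, so the
polynomially many concentration bounds below hold together with this
probability.

The sets $I_p:=T^{-1}(p)$ are intervals that partition $[0,1]$. The sum
that defines $Y$ equals $\sum_pZ_p(I_p)$, where
\[
Z_p(I):=\sum_ra_{pr}\big(\one[u_r\in I]-|I|\big).
\]
Let $s:=\lceil\sqrt q\rceil$, and let $q_p$ be the number of nonzeros in
slot $p$. Call $p$ \emph{heavy} if $q_p>s$ and \emph{light} otherwise.

There are fewer than $s$ heavy slots. Bernstein's inequality gives
\begin{equation}\label{eq:heavy}
|Z_p(I)|\le C\big(\sqrt{\ell q_p|I|}+\ell\big)
\end{equation}
for every heavy $p$ and every interval $I$ with endpoints in
$\frac1q\mathbb Z$. At most $q$ cells carry a nonzero entry, so each grid
interval of length $1/q$ contains at most $C\ell$ of their labels.
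Rounding the endpoints of an arbitrary interval inward thus changes $Z_p$
by at most $C\ell$. Hence \eqref{eq:heavy} holds for all intervals. Since
$\sum|I_p|=1$, the heavy slots contribute at most
$C(\sqrt{\ell q}+\ell s)$, for every $T$.

Now go through the light slots in increasing order, closing a group as
soon as it contains at least $s$ nonzeros. This produces at most $s+1$
groups, each with at most $2s$ nonzeros. Cut $[0,1]$ into $s$ equal bins.
For each group and bin, count the cells that have a nonzero in the group
and a label in the bin. The count is binomial with mean at most $2$, so
all counts are at most $C\ell$. As $u$ increases through the points where
$T(u)$ is light, both the group of $T(u)$ and the bin of $u$ are
nondecreasing. So at most $2s$ such pairs occur, and
\[
\sum_{r:\,T(u_r)\text{ light}}|a_{T(u_r),r}|\le C\ell s .
\]
The integral terms of the light slots total at most
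$\sum_{p\text{ light}}q_p|I_p|\le s$. This proves \eqref{eq:flat}.

For a general array, the entries of magnitude at most
$\|a\|_F/(m(P+1))$ contribute at most $2\|a\|_F$. Split the others into
$O(\ell)$ arrays $a^{(k)}$, in each of which the nonzero magnitudes agree
within a factor $2$. By \eqref{eq:flat} and scaling,
$\E Y(a^{(k)})\le C\ell\|a^{(k)}\|_F$. Sum over $k$ and apply the
Cauchy--Schwarz inequality.
\end{proof}

Next fix a window $\cU$ and condition on its coordinates. Let $B$ be a
matrix that does not depend on the labels, with rows indexed by $\cU$ and
columns indexed by a set of cells. A \emph{timing} $T$ is a family of
nondecreasing maps $T_j$, $j\in\cU$, from $[0,1]$ to the slots. The
\emph{time-expanded matrix} $B_T$ has one column for each pair of a slot
and a cell:
\[
(B_T)_{j,(p,r)}:=B_{jr}\,\one\big[T_j(u_{i(j)r})=p\big].
\]
Put $\Theta(B):=\sup_T\|B_T\|$. A constant timing shows that
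$\Theta(B)\ge\|B\|$.

\begin{lemma}\label{lem:slice}
Suppose that no coordinate is drawn more than $\nu$ times in $\cU$. Then
it is likely, over the labels, that
\[
\Theta(B)\le C\ell^{3/2}(\ell+\sqrt\nu)\,\|B\| .
\]
\end{lemma}

\begin{proof}
Let $\lambda_{jp}$ be the length of $T_j^{-1}(p)$, and let $M_T$ have
entries $B_{jr}\lambda_{jp}$. Since $\sum_p\lambda_{jp}^2\le1$, every $y$
satisfies
\[
\|M_T^\top y\|^2=\sum_p\big\|B^\top(\lambda_{jp}y_j)_j\big\|^2
\le\|B\|^2\|y\|^2 .
\]
It remains to bound $E_T:=B_T-M_T$.

Fix vectors $y=(y_j)$ and $\chi=(\chi_{pr})$ with entries in
$\{0,\pm1\}$ and supports of sizes $k_1,k_2\ge1$. Put
$a^j_{pr}:=B_{jr}\chi_{pr}$. Then
\[
\sup_T|y^\top E_T\chi|\le Y:=\sum_{j:\,y_j\ne0}Y(a^j),
\]
where $Y(a^j)$ is computed from the labels of list $i(j)$. Every row and
column of $B$ has norm at most $\|B\|$. In particular,
$\sum_j\|a^j\|_F^2\le k_2\|B\|^2$, and Lemma~\ref{lem:one} gives
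\[
\E Y\le C\ell^{3/2}\sqrt{k_1k_2}\,\|B\| .
\]
Changing the label $u_{ir}$ has no effect on $Y$ unless $r$ is one of the
at most $k_2$ cells that occur in the support of $\chi$. For such $r$, it
changes $Y$ by at most $2\sum_{j:\,y_j\ne0,\,i(j)=i}|B_{jr}|$. The squares
of these bounds sum to at most $4\nu$ times the squared Frobenius norm of
a submatrix of $B$ with $k_1$ rows and at most $k_2$ columns. This is at
most $4\nu\min(k_1,k_2)\|B\|^2$.

There are at most $e^{C\ell\max(k_1,k_2)}$ pairs $(y,\chi)$ with the given
support sizes. Apply McDiarmid's inequality with $t$ a large multiple of
$\ell\max(k_1,k_2)$, and take a union bound over all pairs and sizes. It
is then likely that
\begin{equation}\label{eq:sign}
|y^\top E_T\chi|\le C\big(\ell^{3/2}+\sqrt{\nu\ell}\big)
\|B\|\,\|y\|\,\|\chi\|
\end{equation}
for all timings and all $y,\chi$ with entries in $\{0,\pm1\}$.

Finally, let $y\in\R^d$ be a unit vector whose entries have magnitudes
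$\xi_1\ge\dots\ge\xi_d$, and put $\xi_{d+1}:=0$. Then
$y=\sum_k(\xi_k-\xi_{k+1})y^{(k)}$, where $y^{(k)}$ holds the signs of the
$k$ largest entries. Moreover,
\[
\sum_k(\xi_k-\xi_{k+1})\sqrt k=\sum_k\xi_k\big(\sqrt k-\sqrt{k-1}\big)
\le\sqrt{1+\ln d}.
\]
Decomposing both vectors in this way extends \eqref{eq:sign} to all real
vectors, at the cost of a factor $C\ell$.
\end{proof}

For a path of vectors $\psi(0),\dots,\psi(P)$, define the seminorm
\[
V(\psi):=\max_{t_0<\dots<t_q}
\Big(\sum_{p=1}^q\|\psi(t_p)-\psi(t_{p-1})\|^2\Big)^{1/2}.
\]
Shorter paths are padded by repeating their last point.

\begin{lemma}\label{lem:path}
For every path $\psi$ and every timing $T$, the vector with entries
\[
\sum_rB_{jr}\Big(\psi_r\big(T_j(u_{i(j)r})\big)-\psi_r(0)\Big),
\qquad j\in\cU,
\]
has norm at most $C\ell\,\Theta(B)V(\psi)$.
\end{lemma}

\begin{proof}
Let $\chi^k_p:=\psi(2^kp)-\psi(2^k(p-1))$ if $p$ is odd and $2^kp\le P$,
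and let $\chi^k_p:=0$ otherwise. The binary expansion of $t$ gives
\[
\psi(t)-\psi(0)=\sum_{0\le k\le\log_2P}\chi^k_{\lfloor t/2^k\rfloor}.
\]
So the vector in question is $\sum_kB_{T^k}\chi^k$, where
$T^k_j:=\lfloor T_j/2^k\rfloor$ is again a timing. Each $\chi^k$ consists
of increments over disjoint intervals, so $\|\chi^k\|\le V(\psi)$.
\end{proof}

A core visits cells in increasing order of their labels, which are almost
surely distinct. Hence, however an execution is divided into consecutive
slots, the R steps in a window are described by a timing, and so are the
W steps. A constant $T_j$ describes the evaluation of row $j$ at a single
point of the path.

\subsection{Random Submatrices}

For an $n\times n$ matrix $M$, write
$M[\cU]:=(M_{i(j)i(d)})_{j,d\in\cU}$. The next estimate is of a standard
type \cite{Tr08}. We prove the version that we need.

\begin{lemma}\label{lem:subm}
Let $M$ be symmetric with zero diagonal. Suppose that
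\[
\max_{i,k}|M_{ik}|\le\theta,\qquad
\frac\tau n\max_k\|M_{\cdot k}\|^2\le\theta^2,\qquad
\frac\tau n\|M\|\le2\theta .
\]
Then it is likely that $\|M[\cU]\|\le C\ell\theta$.
\end{lemma}

\begin{proof}
Fix a partition of $\cU$ into $\cU'$ and $\cU''$. Let $N$ have columns
$M_{\cdot i(d)}$, $d\in\cU''$. The matrix Chernoff bound gives
\[
\|N\|^2\le C\Big(\frac\tau n\|M\|^2+\ell\max_k\|M_{\cdot k}\|^2\Big)
\le C\ell\theta^2\frac n\tau .
\]
By the scalar bound, every row of $N$ has squared norm at most
$C\ell\theta^2$. Given $N$, the $\cU'\times\cU''$ block of $M[\cU]$
consists of independent random rows of $N$. A second use of the matrix
bound shows that its squared norm is at most $C\ell^2\theta^2$.

Identify $\cU$ with a subset of $\mathbb F_2^q$, where $2^q\le2|\cU|$.
Each $s\in\mathbb F_2^q$ partitions $\cU$ according to the value of
$\langle s,j\rangle$. It is likely that the preceding estimate holds for
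all these partitions. Two distinct indices are separated by exactly half
of them, and $M[\cU]$ has zero diagonal. Thus $M[\cU]$ is twice the
average, over $s$, of the matrix that keeps only its two off-diagonal
blocks. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $b$ and write $\cU=\cU_b$. In each case we show that period $b$ is
$\beta$-accurate, for every execution, on an intersection $\mathcal E_b$
of at most four likely events. These events depend only on the labels and
the coordinates drawn in $\cU$. The values of $\beta\ge1$ will be
\[
\text{(a) }C\ell^6(\ell+\rho),\qquad
\text{(b) }C\ell/\ln(1/\rho),\qquad
\text{(c) }C\ell(1+\bar\rho).
\]
Since $4Je^{-4\ell}\le\eta$, Lemma~\ref{lem:conv} then proves the theorem.

Let $\delta\in\R^{\cU}$ hold the increments of the updates in $\cU$, with
zero for those whose U step comes after period $b$. Then
$\|\delta\|^2\le\Sigma_b$. By the Chernoff bounds, it is likely that no
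coordinate is drawn more than $C\ell$ times in $\cU$, and it is likely that
\begin{equation}\label{eq:gram}
\|Q[\cU]\|\le C(\ell+\rho).
\end{equation}
For \eqref{eq:gram}, note that $Q[\cU]$ is the Gram matrix of at most
$3\tau$ random columns of $Q^{1/2}$. These have norm at most $1$, and
their outer products have mean $Q/n$.

\emph{Case (a), residual form.} Let row $j$ of $B$ be
$A_{\cdot i(j)}^\top$, and write $\Theta=\Theta(B)$. Since
$BB^\top=Q[\cU]$, Lemma~\ref{lem:slice} and \eqref{eq:gram} give
$\Theta^2\le C\ell^5(\ell+\rho)$.

Let $w(\cdot)$ be the sequence of states of $w$ in periods $b-1$ and $b$.
Choose times $t_0<\dots<t_q$. Assign to slot $p$ the additions made
between $t_{p-1}$ and $t_p$, to slot $0$ the earlier ones, and to slot
$q+1$ the later ones. This is a timing $T$, and $w(t_p)-w(t_{p-1})$ is the
part of $B_T^\top\delta$ in slot $p$. Hence
\[
V(w)\le\Theta\|\delta\| .
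\]
At the start of period $b-1$, the difference $Az_{b-1}-w$ is the sum of
the outstanding additions of updates that have already made their U step.
These updates belong to $\cU$. The same argument, with two slots and with
$\delta$ restricted to these updates, bounds the norm of the difference by
$\Theta\|\delta\|$.

Prepend $Az_{b-1}$ to the path $w(\cdot)$, and apply $\phi'_r$ to
component $r$. Since $\phi_r'$ is $1$-Lipschitz, the resulting path $\psi$
has $V(\psi)\le2\Theta\|\delta\|$. Lemma~\ref{lem:path}, with the timing
of the R steps, gives
\[
\big\|\big(v_j-\nabla_{i(j)}f(z_{b-1})\big)_{j\in\cP_b}\big\|
\le C\ell\Theta^2\|\delta\| .
\]
The path of exact products $Ax(\cdot)$ over the same periods has
$V\le\|B\|\|\delta\|\le\Theta\|\delta\|$. Apply the $\phi'_r$ to this path
and use Lemma~\ref{lem:path} with constant maps $T_j$. This gives the same
bound for the vector with entries
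$\nabla_{i(j)}f(y_j)-\nabla_{i(j)}f(z_{b-1})$. Thus \eqref{eq:acc} holds
with $\beta=C\ell^6(\ell+\rho)$.

\emph{Case (a), direct form.} Only cells drawn in $\cU$ can change in
periods $b-1$ and $b$. Suppose that no coordinate is drawn more than
$\nu\le C\ell$ times. Then the path of $x$ over these periods has
$V\le\sqrt\nu\|\delta\|$. Let $M$ be $Q$, or a fixed symmetric matrix
obtained from $Q$ by setting some entries to zero. Let $B$ consist of the
rows $M_{i(j)\cdot}$, restricted to the drawn cells. It is a submatrix of
$M[\cU]$. Write $\hat w_{jr}$ for the value that update $j$ reads from
cell $r$. Apply Lemma~\ref{lem:path} once with the timing of the R steps
and once with constant maps. With Lemma~\ref{lem:slice}, this yields
\begin{equation}\label{eq:direct}
\Big\|\Big(\sum_rM_{i(j)r}\big(\hat w_{jr}-(y_j)_r\big)
\Big)_{j\in\cP_b}\Big\|
\le C\ell^{7/2}\sqrt\nu\,\|M[\cU]\|\,\|\delta\| .
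\end{equation}
For $M=Q$, \eqref{eq:gram} and \eqref{eq:direct} give \eqref{eq:acc} with
$\beta=C\ell^4(\ell+\rho)$, which suffices.

\emph{Case (b).} Put $\theta:=\rho^{1/4}\le(2\ell)^{-9/2}$. Write
$Q=Q'+Q''$, where $Q''$ contains the diagonal and all entries of magnitude
greater than $\theta$. By \eqref{eq:col}, each row of $Q''$ has at most
$1+L/\theta^2\le2L/\theta^2$ nonzeros. Its off-diagonal magnitudes sum to
at most $L/\theta$.

For a fixed $k$, the number of $d\in\cU$ with $Q''_{k\,i(d)}\ne0$ is
binomial with mean at most $6\rho/\theta^2=6\theta^2\le\theta$. It is at
least $\nu$ with probability at most $\theta^\nu$. Take
$\nu:=\lceil20\ell/\ln(1/\rho)\rceil$. It is then likely that all $n$
counts are at most $\nu$. On this event no coordinate is drawn more than
$\nu$ times. Also, the symmetric matrix $|Q''|[\cU]$ has row sums at most
$\nu$, and so has norm at most $\nu$. Since
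$|\hat w_{jr}-(y_j)_r|\le\sum_{d:\,i(d)=r}|\delta_d|$, the part of the
error vector due to $Q''$ has norm at most $\nu\|\delta\|$.

Removing the diagonal of $Q$ leaves a matrix of norm at most $L$, so
$\|Q'\|\le L+L/\theta\le2L/\theta$. Together with \eqref{eq:col} and
$\rho\le\theta^2$, this shows that $Q'$ satisfies the hypotheses of
Lemma~\ref{lem:subm}. By \eqref{eq:direct}, the part of the error vector
due to $Q'$ has norm at most
$C\ell^{9/2}\theta\sqrt\nu\|\delta\|\le C\sqrt\nu\|\delta\|$. So
\eqref{eq:acc} holds with $\beta=C\nu$. Finally, $\rho\ge1/n$ implies
$\ell/\ln(1/\rho)\ge1$, and hence $\nu\le21\ell/\ln(1/\rho)$.

\emph{Case (c).} A value read from a cell differs from its exact value at
$y_j$ by a signed sum of some of the changes that updates in $\cU$ make to
that cell. In both forms, and for any order of the lists, it follows that
\[
|v_j-\nabla_{i(j)}f(y_j)|\le\sum_{d\in\cU}\bar Q_{i(j)i(d)}|\delta_d| .
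\]
It therefore suffices to bound $\|\bar Q[\cU]\|$. The diagonal of $\bar Q$
contributes at most $C\ell$, by the bound on repeated coordinates. By
\eqref{eq:col}, Lemma~\ref{lem:subm} applies to the rest of $\bar Q$ with
$\theta=1+\bar\rho$. This gives $\beta=C\ell(1+\bar\rho)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

In case (i), $\rho\le1\le\ell$, so condition (a) holds. In case (ii),
$\rho\le n^{-\epsilon}$ and $\ell\le(a+2)\ln n$, so condition (b) holds
for large $n$. If reads are consistent, the order of the lists has no
effect on the values $v_j$. We may then run the same schedule with
independently shuffled lists without changing the iterates. \qed

\subsection{Proof of Theorem~\ref{thm:sorted}}

\emph{The scheduler.} Divide the updates into consecutive groups
$G_0,G_1,\dots$ of size $h:=\tau/2$. Since $g=0$, we have
$\delta_j=-\gamma v_j$. Every write is thus the addition of a number that
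is known once the R step ends. Let $G_0$ read the initial state.

Suppose that $G_b$ has finished reading but has not yet changed $w$. In
the residual form, let it make its U steps. Start all updates of
$G_{b+1}$, and process the cells in increasing order. At cell $r$, perform
the positive additions of $G_b$ first and the others afterwards. Let each
update of $G_{b+1}$ that needs this cell read it when it has either its
largest or its smallest value during this process. This respects the
sorted lists. Group $G_b$ finishes before $G_{b+2}$ starts, so
Assumption~\ref{as:2} holds.

The largest and smallest values of a cell differ by at least half the sum
of the magnitudes of the additions to it. For $j\in G_{b+1}$, the largest
and smallest attainable values of $v_j$ therefore differ by at least
$\frac12\sum_{d\in G_b}\bar Q_{i(j)i(d)}|\delta_d|$. The scheduler can
compute both in advance, and it realizes the one of larger magnitude.
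Reads do not change memory, so it can do this for all $j$ at once. Hence
\begin{equation}\label{eq:grow}
|\delta_j|\ge\frac\gamma4\sum_{d\in G_b}\bar Q_{i(j)i(d)}|\delta_d|,
\qquad j\in G_{b+1}.
\end{equation}
All increments in $G_0$ are nonzero, by the assumption on $x_0$. Large
increments force large objective values. Indeed, for the coordinate vector
$e_i$,
\begin{equation}\label{eq:val}
\max\{f(y),f(y+se_i)\}\ge f(y+\tfrac s2e_i)+\tfrac18Q_{ii}s^2
\ge\tfrac18Q_{ii}s^2 .
\end{equation}

\emph{Part (a).} By \eqref{eq:grow}, $\sum_{j\in G_b}|\delta_j|$ grows by
a factor of at least $\gamma\tau\sigma/8>1$ from each group to the next.
Now apply \eqref{eq:val}.

\emph{Part (b).} Let $\pi\ge0$ be a unit vector with
$\pi^\top\bar Q\pi=\bar L$. Call a pair $(k,i)$ bad if
$\bar Q_{ki}\pi_i>4\pi_k$. By \eqref{eq:col},
\[
\sum_{(k,i)\text{ bad}}\bar Q_{ki}\pi_k\pi_i
\le\frac14\sum_{k,i}\bar Q_{ki}^2\pi_i^2\le\frac{\bar L}4 .
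\]
Obtain $M$ from $\bar Q$ by setting entries $(k,i)$ and $(i,k)$ to zero
for every bad pair. Then $\pi^\top M\pi\ge\bar L/2$.

Start with $Z$ equal to the support of $\pi$. Repeatedly delete any $k$
with $\sum_{i\in Z}M_{ki}\pi_i<\bar L\pi_k/8$. A deletion lowers
$\sum_{k,i\in Z}M_{ki}\pi_k\pi_i$ by less than $\bar L\pi_k^2/4$, so the
process ends with $Z$ nonempty. For each remaining $k$,
\[
\sum_{i\in Z}M_{ki}\pi_i\ge\frac{\bar L}8\pi_k,
\qquad0\le M_{ki}\pi_i\le4\pi_k .
\]
For $k\in Z$, the sum $\sum_{j\in G_b:\,i(j)\in Z}M_{k\,i(j)}\pi_{i(j)}$
thus has mean at least $\bar\rho\pi_k/16$. By the Chernoff bound, it is
below $\bar\rho\pi_k/32$ with probability at most
$e^{-\bar\rho/512}\le e^{-\ell}$. With probability at least
$1-nJe^{-\ell}\ge1-\eta$, this happens for no $k\in Z$ and no $b<J$.

On that event, put $Y_b:=\sum_{j\in G_b:\,i(j)\in Z}\pi_{i(j)}|\delta_j|$.
By \eqref{eq:grow} and the symmetry of $M$,
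\[
Y_{b+1}\ge\frac{\gamma\bar\rho}{128}Y_b\ge2Y_b\qquad(b+1<J).
\]
On the same event $G_0$ draws a coordinate in $Z$, so
$Y_0\ge\gamma\min_{k\in Z}\pi_k|(Qx_0)_k|>0$. Some $j\in G_b$ therefore
has $|\delta_j|\ge2^bY_0/h$, and \eqref{eq:val} completes the proof. \qed

\end{document}
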